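# The Law of the Approximation Error in Compressed Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed Least-Squares Regression (CLSR) replaces $N$ features by $M$ random linear combinations of them, so its approximation error is a random variable. For Gaussian projections we determine the distribution of this variable up to one feature. For every set of features, input distribution and target, the error is the optimal value of a ridge problem with a random parameter. We show that the law of this parameter lies between two explicit laws, indexed by $M-1$ and $M+1$, which depend only on the spectrum of the features. Neither index can be improved. We also show that the number of compressed features needed to reach a given accuracy can be coupled, with error at most 3, to twice a sum of independent Bernoulli variables. This yields the right $M$ at every confidence level, a central limit theorem, and the large deviations that govern what can be gained by redrawing the projection.

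## 1 Problem setting

We are given $K$ data $(x_k,y_k)$, with inputs drawn from a distribution $P$ and outputs $y_k=f^*(x_k)+\eta_k$, where $\eta_k$ is a centered noise. The *initial domain* $\mathcal F_N=\{f_\alpha=\sum_n\alpha_n\varphi_n\}$ is spanned by $N$ features in $L_2(P)$. Maillard and Munos [14] draw a random matrix $A$, form the *compressed features* $\psi_m=\sum_nA_{m,n}\varphi_n$, and run least squares in the *compressed domain* $\mathcal G_M=\{g_\beta=\sum_{m\le M}\beta_m\psi_m\}$.

Here the entries of $A$ are i.i.d. Gaussian. Their scale does not affect $\mathcal G_M$, so we give them unit variance. The rows are drawn one after another, so that $\{0\}=\mathcal G_0\subset\mathcal G_1\subset\cdots$.

Let $f^+=f_{\alpha^+}$ be the orthogonal projection of $f^*$ on $\mathcal F_N$, which we assume to be nonzero. Compression increases the approximation error by exactly

$$\mathcal E_M\overset{\rm def}{=}\min_{g\in\mathcal G_M}\|g-f^+\|_P^2 .$$

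The bound given in [14] for $\mathcal E_M$ is of order $\|\alpha^+\|^2\,\mathbb E\|\varphi(X)\|^2\log(K/\delta)/M$, with probability $1-\delta$. But CLSR commits to a single draw of $A$, and an upper bound does not say how much that draw matters. One would like to know how much an unlucky draw costs, how good a lucky one can be, and whether some targets are more exposed to chance than others. We therefore ask: **what is the law of $\mathcal E_M$?**

**Notations:** Let $s_1\ge\dots\ge s_r>0$ be the nonzero eigenvalues of $\Sigma=\mathbb E[\varphi(X)\varphi(X)^\top]$, with orthonormal eigenvectors $u_j$. The functions $e_j=f_{u_j}/\sqrt{s_j}$ form an orthonormal basis of $\mathcal F_N$, in which $f^+$ has coordinates $b\in\mathbb R^r$. For $t>0$ we set

$$q_j(t)=\frac{ts_j}{1+ts_j},\qquad d(t)=\sum_jq_j(t),\qquad v(t)=\sum_jq_j(t)\big(1-q_j(t)\big).$$

Thus $d(t)$ is the number of degrees of freedom of ridge regression with penalty $1/t$. We write $U\preceq V$ for the stochastic order: $\mathbb P(U<t)\ge\mathbb P(V<t)$ for all $t$. The measure $P$ is arbitrary and may be the empirical measure $P_K$.

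We measure errors on the scale of the **ridge value**

$$R(t)\overset{\rm def}{=}\min_\alpha\Big(\|f_\alpha-f^+\|_P^2+\frac{\|\alpha\|^2}{t}\Big)=\sum_j\frac{b_j^2}{1+ts_j}.$$

This function extends to a decreasing bijection from $[0,\infty]$ onto $[0,\|f^+\|_P^2]$, so every possible accuracy has the form $R(t)$. We define

$$\tau_M\overset{\rm def}{=}R^{-1}(\mathcal E_M),\qquad T(t)\overset{\rm def}{=}\min\{M:\mathcal E_M\le R(t)\}.$$

The first is the ridge parameter that a given draw is worth. The second is the number of features that must be drawn to reach accuracy $R(t)$.

**Our contribution:** Let $\theta_m$ have density proportional to $t^{m/2-1}\det(I+t\Sigma)^{-1/2}$ on $(0,\infty)$. We prove (Theorem 1) that

$$\theta_{M-1}\preceq\tau_M\preceq\theta_{M+1},$$

with no condition on the spectrum, the target or $M$. We then prove (Theorem 2) that, under a suitable coupling,

$$\big|T(t)-2(B_1+B_3+B_5+\cdots)\big|\le3\quad\text{almost surely},$$

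where the $B_j$ are independent Bernoulli variables of means $q_j(t)$. Both results are two-sided and hold arbitrarily far in the tails. Section 3 applies them to the excess risk of CLSR and to repeated draws. Section 4 treats the rescaled features of [14] and shows that the indices $M\pm1$ are optimal.

**Related works:** The upper bound of [14] was refined in [12, 16, 17], and spectral upper bounds with tail estimates are classical in randomized linear algebra [10]. For the related problem of low-rank approximation, Epperly and Webber [6] find the sharp bound on the mean error in the worst case over spectra.

The link with ridge regression is known at first order. Dereziński et al. [5] show that $\mathbb E\,\mathcal E_M$ is close to $R(t)$, where $d(t)=M$, provided $M$ is a fixed fraction below one of the stable rank $\operatorname{tr}\Sigma/s_1$. Dimension-free deterministic equivalents [3, 4, 15] give related approximations with high probability, under conditions on the spectrum and the regularization. These results locate the typical error but do not identify its law.

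Our proof views $T(t)$ as the first dimension at which a random subspace meets an elliptic cone. For general convex cones, such transitions obey concentration inequalities [1] and a central limit theorem [8]. These give neither matching tails nor a bounded coupling.

The closest exact result we know comes from wireless communications. For *complex* Gaussian vectors, Gao, Smith and Clark [7] give a closed form for the law of the quadratic form in Proposition 1 below. Their formula can be read as the tail of a sum of Bernoulli variables, and it suggested Theorem 2. For real vectors, equal weights give Hotelling's law, while unequal weights classically lead to zonal series [13]. We use neither formula in the proofs of the two theorems.

## 2 The law of the error in the compressed domain

Let $U$ be a positive random variable whose logarithm has a positive $C^1$ density $\rho$. We call $\operatorname{sc}_U(t)=(\rho'/\rho)(\log t)$ the **score** of $U$. We will use the standard implication

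$$\operatorname{sc}_U\le\operatorname{sc}_V\ \text{ on }(0,\infty)\quad\Longrightarrow\quad U\preceq V. \tag{1}$$

It holds because the ratio of the two densities is then monotone, so their difference changes sign at most once.

For $0<m<r$, the variable $\theta_m$ is well defined and

$$\operatorname{sc}_{\theta_m}(t)=\tfrac12\big(m-d(t)\big). \tag{2}$$

We set $\theta_m=0$ for $m\le0$ and $\theta_m=\infty$ for $m\ge r$. By (1), $\theta_m$ increases stochastically with $m$.

The main tool is the following estimate (proof in Appendix A). It determines the score of a Gaussian quadratic form to within $1/2$, whatever the weights.

**Proposition 1** *Let $n\ge M\ge1$, let $h_1,\dots,h_n>0$, and let $a_0,\dots,a_n$ be independent standard Gaussian vectors of $\mathbb R^M$. Set*

$$W=\sum_{j=1}^nh_ja_ja_j^\top,\qquad Z(h)=a_0^\top W^{-1}a_0 .$$

*Then $\log Z(h)$ has a positive $C^1$ density, and for all $t>0$,*

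$$M-1\ \le\ 2\operatorname{sc}_{Z(h)}(t)+\sum_{j=1}^n\frac{th_j}{1+th_j}\ \le\ M .$$

### 2.1 Approximation error

**Theorem 1** *For all features, all $P$, all targets and all $M\ge0$, we have $\theta_{M-1}\preceq\tau_M\preceq\theta_{M+1}$. Equivalently, for every $t>0$,*

$$\mathbb P(\theta_{M+1}<t)\ \le\ \mathbb P\big(\mathcal E_M>R(t)\big)\ \le\ \mathbb P(\theta_{M-1}<t). \tag{3}$$

Two consequences are immediate:

- Up to the shift in $M$, the target enters only through the deterministic function $R$. For any two targets, $\tau_M$ for the first is stochastically smaller than $\tau_{M+2}$ for the second.
- By (2), $\log\theta_m$ has a log-concave density whose mode solves $d(t)=m$. So the equation of the deterministic equivalents locates the mode of a law that describes all the fluctuations.

**Proof:** We have $\tau_0=0$, and $\tau_M=\infty$ almost surely for $M\ge r$. So we may assume $1\le M\le r-1$.

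Let $\Lambda=\operatorname{diag}(s_1,\dots,s_r)$ and $w=\Lambda^{1/2}b$. Let $G$ be the $M\times r$ matrix with columns $Au_j$, where we keep the first $M$ rows of $A$. It is standard Gaussian, and $g_\beta$ has coordinates $\Lambda^{1/2}G^\top\beta$. Almost surely, therefore,

$$\mathcal E_M=\|b\|^2-\max_{\beta\ne0}\frac{(\beta^\top Gw)^2}{\beta^\top G\Lambda G^\top\beta}. \tag{4}$$

Fix $t>0$ and let $c=\|b\|^2-R(t)=\sum_jq_j(t)b_j^2>0$. By (4), the event $\mathcal E_M>R(t)$ occurs if and only if $GHG^\top$ is positive definite, where

$$H=\Lambda-ww^\top/c .$$

The vector $z=(\Lambda+I/t)^{-1}w$ satisfies $w^\top z=c$, hence $Hz=\Lambda z-w=-z/t$. By interlacing for rank-one perturbations [11], the $r-1$ largest eigenvalues of $H$ satisfy

$$s_j\ge h_j\ge s_{j+1}>0,\qquad 1\le j\le r-1 .$$

The remaining eigenvalue must be $-1/t$.

By rotation invariance, $GHG^\top$ has the law of $W-a_0a_0^\top/t$, in the notation of Proposition 1 with $n=r-1$. This matrix is positive definite exactly when $Z(h)<t$. Thus

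$$\mathbb P(\tau_M<t)=\mathbb P\big(Z(h)<t\big). \tag{5}$$

The weights $h$ depend on $t$ and on the target. However, $Z(h)$ is nonincreasing in each weight, so it lies between

$$Z^-=Z(s_1,\dots,s_{r-1})\quad\text{and}\quad Z^+=Z(s_2,\dots,s_r),$$

which depend on neither. Hence

$$Z^-\preceq\tau_M\preceq Z^+ . \tag{6}$$

Proposition 1 gives

$$2\operatorname{sc}_{Z^-}\ge M-1-d,\qquad 2\operatorname{sc}_{Z^+}\le M-\sum_{j\ge2}q_j\le M+1-d . \tag{7}$$

From (1) and (2) we obtain $\theta_{M-1}\preceq Z^-$ and $Z^+\preceq\theta_{M+1}$. In the boundary cases $M=1$ and $M=r-1$, the corresponding comparison holds by our conventions. □

### 2.2 Number of compressed features

Fix an accuracy $R(t)$ and a level $\delta\in(0,1)$. Let $m^*$ be the least integer $m$ with $\mathbb P(\theta_m<t)\le\delta$. By (3), $m^*+1$ features reach this accuracy with probability at least $1-\delta$ for *every* target, and $m^*-2$ features do so for *no* target. The next result describes the required number more concretely.

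**Theorem 2** *Fix $t>0$. Let $S=\sum_{j\ \mathrm{odd}}B_j$, where the $B_j$ are independent Bernoulli variables of means $q_j(t)$. There is a coupling of $T(t)$ and $S$ under which*

$$|T(t)-2S|\le3\qquad\text{almost surely.}$$

**Proof:** Let $O$ be the set of odd indices $j\le r$, and let $D=\sum_{j\in O}q_j$. For $1\le k\le|O|$, the function $t\mapsto\mathbb P(S\ge k)$ increases continuously from 0 to 1. It is therefore the distribution function of a positive variable $\zeta_k$. We set $\zeta_k=0$ for $k\le0$ and $\zeta_k=\infty$ for $k>|O|$.

The derivative of $\mathbb P(S\ge k)$ in $q_j$ is $\mathbb P(S-B_j=k-1)$, and the derivative of $q_j$ in $\log t$ is $q_j(1-q_j)$. So for $1\le k\le|O|$, the density of $\log\zeta_k$ at $\log t$ is

$$\sum_{j\in O}(1-q_j)\,\mathbb P(B_j=1,\,S=k)=\sum_{\substack{I\subset O\\|I|=k}}\ \sum_{j\in I}\ \frac1{1+ts_j}\cdot\frac{t^k\prod_{i\in I}s_i}{\prod_{i\in O}(1+ts_i)} .$$

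The term indexed by $(I,j)$ is positive and has logarithmic derivative $k-D-q_j$ with respect to $\log t$. Consequently

$$k-1-D\le\operatorname{sc}_{\zeta_k}\le k-D . \tag{8}$$

Since the $q_j$ are nonincreasing in $j$, we have $d\le2D$ and $\sum_{j\ge2}q_j\ge2(D-q_1)\ge2D-2$. For $1\le M\le r-1$, (7) then gives

$$\operatorname{sc}_{Z^-}\ge\frac{M-1}2-D,\qquad\operatorname{sc}_{Z^+}\le\frac M2+1-D .$$

Combining this with (1), (6) and (8) yields

$$\zeta_{\lfloor(M-1)/2\rfloor}\preceq\tau_M\preceq\zeta_{\lceil M/2\rceil+2}, \tag{9}$$

where a comparison is trivial if its index is outside $\{1,\dots,|O|\}$.

The spaces $\mathcal G_M$ are nested, so $T(t)>M$ if and only if $\tau_M<t$. Thus (9) reads

$$\mathbb P(2S-3>M)\le\mathbb P\big(T(t)>M\big)\le\mathbb P(2S+3>M).$$

These inequalities also hold for $M\le0$ and $M\ge r$, because $1\le T(t)\le r$ and $0\le2S\le r+1$. The quantile functions of $T(t)$ and $2S$ therefore differ by at most 3. Evaluating both at the same uniform variable gives the coupling. □

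**Corollary 1** *Write $T,d,v$ for $T(t),d(t),v(t)$. Then*

$$d-3\le\mathbb ET\le d+4,\qquad\big|\sqrt{\operatorname{Var}T}-\sqrt{2v}\,\big|\le5 .$$

*The Kolmogorov distance between $(T-d)/\sqrt{2v}$ and $\mathcal N(0,1)$ is at most $C/\sqrt v$, for a universal constant $C$. Moreover, each of the events $T>d+\Delta(\delta)$ and $T<d-\Delta(\delta)$ has probability at most $\delta$, where*

$$\Delta(\delta)=2\sqrt{(v+1)\log(1/\delta)}+\tfrac23\log(1/\delta)+4 .$$

**Proof:** The alternating sum of a nonincreasing sequence in $[0,1]$ lies in $[0,1]$. Applied to $(q_j)$ and $(q_j^2)$, this gives

$$0\le2\,\mathbb ES-d\le1,\qquad|2\operatorname{Var}S-v|\le1 .$$

The bound on the mean follows from Theorem 2. The standard deviations of $T$ and $2S$ differ by at most 3, and the latter is within $\sqrt2$ of $\sqrt{2v}$.

For the normal approximation we may assume $v\ge2$, so that $\operatorname{Var}S\ge v/4$. The Berry–Esseen theorem applies to $S$ with error $O(v^{-1/2})$. A bounded shift and a relative change of variance of order $1/v$ add an error of at most the same order.

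Finally, by Bernstein's inequality [2], each of $\pm(S-\mathbb ES)$ exceeds $\sqrt{2\operatorname{Var}(S)\log(1/\delta)}+\frac13\log(1/\delta)$ with probability at most $\delta$. Multiplying by 2 and using the coupling gives the last claim. □

Both theorems extend to infinitely many features and to ridge regression in the compressed domain (proof in Appendix B).

**Proposition 2** *Theorems 1 and 2 remain true in the following cases, where $\theta_m$ is finite for all $m>0$.*

1. *The features are $\varphi_j=\sqrt{s_j}\,e_j$, $j\ge1$, with $(e_j)$ orthonormal and $(s_j)$ positive, nonincreasing and summable.*
2. *The error $\mathcal E_M$ is replaced by $\min_\beta\big(\|g_\beta-f^+\|_P^2+\mu\|\beta\|^2\big)$, with $\mu>0$. The density of $\theta_m$ then has an extra factor $e^{-\mu t/2}$, and an independent Poisson variable of mean $\mu t/2$ is added to $S$.*

## 3 Consequences for Compressed Least-Squares Regression

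### 3.1 Law of the excess risk

Let $\widehat g$ be the ordinary least-squares estimate in $\mathcal G_M$. In two standard models we obtain the law of its excess risk, over the projection and the data together.

**Corollary 2** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, independent of the inputs, and let $1\le M\le r$. Consider either of the following settings.*

- *Fixed design: take $P=P_K$ and $\Gamma(e)=\|f^+-f^*\|_P^2+e+\sigma^2\chi^2_M/K$.*
- *Gaussian design: assume that $\varphi(X)$ is centered Gaussian, $f^*\in\mathcal F_N$ and $M\le K$, and take $\Gamma(e)=e+(e+\sigma^2)\chi_M^2/\chi^2_{K-M+1}$.*

*Then, with the $\chi^2$ and $\theta$ variables independent,*

$$\Gamma\big(R(\theta_{M+1})\big)\preceq\|\widehat g-f^*\|_P^2\preceq\Gamma\big(R(\theta_{M-1})\big).$$

**Proof:** Condition on $A$, and let $g^+$ be the projection of $f^*$ on $\mathcal G_M$. Then

$$\|\widehat g-f^*\|_P^2=\|f^+-f^*\|_P^2+\mathcal E_M+\|\widehat g-g^+\|_P^2 .$$

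With fixed design, $\widehat g-g^+$ is the projection of the noise on a space of dimension $M$. The last term therefore has law $\sigma^2\chi_M^2/K$.

With Gaussian design, $Y-g^+(X)$ is $\mathcal N(0,\sigma^2+\mathcal E_M)$ and independent of $\psi(X)$. After whitening $\psi(X)$, the last term has the law of $(\sigma^2+\mathcal E_M)\,Z(1,\dots,1)$, with $K$ unit weights. By Hotelling's law, this $Z$ is distributed as $\chi^2_M/\chi^2_{K-M+1}$.

In both cases the excess risk has the law of $\Gamma(\mathcal E_M)$. Since $\Gamma$ is increasing, Theorem 1 applies. □

**Remark 1** For a general design with $\|f^*\|_\infty\le L$ and noise variance at most $\sigma^2$, [14] truncates $\widehat g$ at $\pm L$. Given $A$, the expected excess risk is then at most $c'\max(\sigma^2,L^2)M(1+\log K)/K+8\mathcal E_M+8\|f^+-f^*\|_P^2$, with $c'$ universal [9]. Theorem 1 describes the only random term in this bound.

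### 3.2 Redrawing the projection

One may draw $J$ independent projections of size $M$ and keep the best. The next statement limits every selection rule, including one that knows $f^*$.

**Corollary 3** *The expected number of independent draws needed to obtain $\mathcal E_M\le R(t)$ lies between $1/\mathbb P(\theta_{M+1}\ge t)$ and $1/\mathbb P(\theta_{M-1}\ge t)$. Moreover, with probability at least $1-\delta$:*

- *if $M\ge d(t)+\Delta(\delta/J)$, all $J$ draws reach accuracy $R(t)$;*
- *if $M<d(t)-\Delta(\delta/J)$, none of them does.*

**Proof:** The number of draws is geometric, with a success probability bounded by (3). The other claims follow from Corollary 1 and a union bound. □

Thus $J$ draws save at most $O(\sqrt{v(t)\log J}+\log J)$ features, for $J\ge2$ and fixed $\delta$, while they multiply the cost of the projection by $J$.

## 4 Discussion

### 4.1 The quantity $v(t)$

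The degrees of freedom $d(t)$ give the mean number of features needed, and $v(t)$ measures the role of chance. We always have $v\le d$, but the two can be very different.

**Geometric spectra:** If $s_j=\varrho^j$ with $\varrho<1$, then

$$v(t)\le\sum_j\min\big(ts_j,1/(ts_j)\big)\le\frac2{1-\varrho}.$$

So $T(t)$ has bounded fluctuations around $d(t)$, uniformly in $N$, in the target and in the accuracy.

**Rescaled orthonormal features:** Following [14], take $\varphi_j=j^{-\gamma/2}e_j$ for $j\ge1$, with $\gamma>1$ and $(e_j)$ orthonormal in $L_2(P)$. Set

$$c_\gamma=\int_0^\infty\frac{dx}{1+x^\gamma}=\frac{\pi/\gamma}{\sin(\pi/\gamma)} .$$

**Corollary 4** *For these features, every target and every $M\ge2$,*

$$\chi^2_{\gamma(M-1)}\preceq\gamma c_\gamma\,\tau_M^{1/\gamma}\preceq\chi^2_{\gamma(M+2)} . \tag{10}$$

*Assume also that $\|\alpha^+\|<\infty$, and let $\varepsilon(m)=\|\alpha^+\|^2(c_\gamma/m)^\gamma$. Then for $y>1$,*

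$$\lim_{M\to\infty}\frac1M\log\mathbb P\big(\mathcal E_M\le\varepsilon(yM)\big)=-\frac\gamma2\,(y-1-\log y).$$

*For $0<y<1$, the same limit holds for the event $\mathcal E_M\ge\varepsilon(yM)$.*

**Proof:** Comparing the sum $d(t)$ with an integral gives $c_\gamma t^{1/\gamma}-1\le d(t)\le c_\gamma t^{1/\gamma}$. The variable $\big(\chi^2_{\gamma m}/(\gamma c_\gamma)\big)^\gamma$ has score $\frac12(m-c_\gamma t^{1/\gamma})$. Hence (10) follows from (1), (2) and Proposition 2.

Next, $tR(t)=\sum_j(\alpha_j^+)^2q_j(t)$ tends to $\|\alpha^+\|^2$ as $t\to\infty$. So the solution of $R(t)=\varepsilon(yM)$ satisfies $c_\gamma t^{1/\gamma}\sim yM$. It remains to apply Cramér's theorem to both sides of (10). The rate function of $\chi_n^2/n$ is $\frac12(y-1-\log y)$. □

In particular, $\mathcal E_M/\varepsilon(M)\to1$ in probability. A draw of $M$ features that is as good as a typical draw of $2M$ appears once in $\exp\big(\frac\gamma2(1-\log2)M+o(M)\big)$ attempts.

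### 4.2 Sharpness and comparison with other bounds

When all the $s_j$ are equal, (5) and Hotelling's law show that $\tau_M$ has exactly the law of $\theta_M$. In general the shift by one is necessary on both sides (proof in Appendix C).

**Proposition 3** *For every $M\ge1$, Theorem 1 becomes false if $M-1$ is replaced by a larger real number, or $M+1$ by a smaller one.*

To recover a bound of the form given in [14], note that $R(t)\le\|\alpha^+\|^2/t$ and $v(t)\le d(t)\le t\,\mathbb E\|\varphi(X)\|^2$. Choose $t=M/(2\,\mathbb E\|\varphi(X)\|^2)$ in Corollary 1. For $M\ge C\log(2/\delta)$ with $C$ universal, this gives

$$\mathcal E_M\le\frac{2\|\alpha^+\|^2\,\mathbb E\|\varphi(X)\|^2}{M}$$

with probability at least $1-\delta$. Such a bound can miss the true order, which is $M^{-\gamma}$ in Corollary 4. A deterministic equivalent finds that order, but says nothing about the variance $2v(t)$ or the large deviation rate.

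The Gaussian assumption cannot simply be dropped. Take two orthonormal features and $f^+=\varphi_1$. Under the two discrete distributions also considered in [14], all rows of $A$ are proportional to $(1,1)$ with positive probability. So $\mathbb P(\mathcal E_M>0)>0$ for every $M$, and no fixed shift makes (3) true.

## 5 Conclusion

A Gaussian projection on $M$ features has the approximation error $R(\tau_M)$ of a ridge problem with random parameter. Up to one feature, that parameter has density proportional to $t^{M/2-1}\det(I+t\Sigma)^{-1/2}$, whatever the target. Up to three features, the dimension needed for a given accuracy is twice a sum of independent Bernoulli variables.

We do not claim that the constant 3 is optimal. Our results concern one accuracy, or one value of $M$, at a time, and the joint law of the curve $(\mathcal E_M)_{M\ge1}$ remains to be described.

## References

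[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

[4] L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

[5] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[6] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[7] H. Gao, P. J. Smith, and M. V. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. *IEEE Transactions on Communications*, 1998.

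[8] L. Goldstein, I. Nourdin, and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Annals of Applied Probability*, 2017.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[11] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

[12] A. Kabán. New bounds on compressive linear least squares regression. *AISTATS*, 2014.

[13] C. G. Khatri. On certain distribution problems based on positive definite quadratic functions in normal vectors. *Annals of Mathematical Statistics*, 1966.

[14] O.-A. Maillard and R. Munos. Compressed least-squares regression. *Neural Information Processing Systems*, 2009.

[15] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

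[16] M. Slawski. On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, 2018.

[17] G.-A. Thanei, C. Heinze, and N. Meinshausen. Random projections for large-scale regression. In *Big and Complex Data Analysis*. Springer, 2017.

## A Proof of Proposition 1

**Proof:** Write $Z=Z(h)$ and $\bar a=a_0/\|a_0\|$. Then

$$\log Z=\log\|a_0\|^2+\log\big(\bar a^\top W^{-1}\bar a\big)$$

is a sum of two independent terms. The first is a $\log\chi_M^2$ variable, whose density is positive and bounded and has a bounded continuous derivative. Hence $\log Z$ has a positive $C^1$ density $\rho$.

We identify $\rho'/\rho$ by an integration by parts in the manner of Stein, along the rotations that mix $a_0$ with one other vector. Set $p_j=a_0^\top W^{-1}a_j$ and $\ell_j=a_j^\top W^{-1}a_j$. The definition of $W$ gives

$$\sum_{j=1}^nh_jp_j^2=Z,\qquad\sum_{j=1}^nh_j\ell_j=M. \tag{11}$$

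The rotations

$$(a_0,a_j)\mapsto(a_0\cos\omega+a_j\sin\omega,\ a_j\cos\omega-a_0\sin\omega)$$

preserve the joint law of the vectors. Let $\partial_j$ denote differentiation along them at $\omega=0$. Then $\partial_ja_0=a_j$, $\partial_ja_j=-a_0$, and

$$\partial_jW^{-1}=h_jW^{-1}(a_0a_j^\top+a_ja_0^\top)W^{-1}.$$

It follows that

$$\partial_jZ=2(1+h_jZ)\,p_j,\qquad\partial_jp_j=(1+h_jZ)\,\ell_j-Z+h_jp_j^2. \tag{12}$$

Let $F\ge0$ be smooth with compact support in $(0,\infty)$, and define

$$U_j=F(Z)\,\frac{h_jp_j}{1+h_jZ}.$$

By (12),

$$\partial_jU_j=2F'(Z)\,h_jp_j^2+F(Z)\Big(h_j\ell_j-\frac{h_jZ}{1+h_jZ}-\frac{h_j^2p_j^2}{1+h_jZ}\Big). \tag{13}$$

We claim that $\mathbb E\,\partial_jU_j=0$. Let $\Omega$ be the set where $a_0,\dots,a_n$ span $\mathbb R^M$. It is open, has full measure and is invariant under the rotations. On $\Omega$ the matrix $W+a_0a_0^\top$ is invertible, and

$$1+Z=\frac{\det(W+a_0a_0^\top)}{\det W}$$

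wherever $W$ is invertible. Thus $F(Z)$ vanishes near every point of $\Omega$ at which $W$ is singular, and $U_j$, extended by zero, is smooth on $\Omega$. The integral of $\partial_jU_j$ over a full rotation is therefore zero. Moreover $\partial_jU_j$ is bounded, by (11) and (13). Invariance and Fubini's theorem give the claim.

Summing (13) over $j$ and using (11), we obtain

$$\mathbb E\Big[2ZF'(Z)+F(Z)\Big(M-\sum_j\frac{h_jZ}{1+h_jZ}\Big)\Big]=\mathbb E\big[F(Z)\,\kappa\big],$$

where

$$\kappa=\sum_j\frac{h_jZ}{1+h_jZ}\cdot\frac{h_jp_j^2}{Z}.$$

By (11), $\kappa$ is a convex combination of numbers in $[0,1]$. Integrating by parts in $x=\log Z$ now gives

$$0\le\int F(e^x)\Big[\Big(M-\sum_j\frac{h_je^x}{1+h_je^x}\Big)\rho(x)-2\rho'(x)\Big]dx\le\int F(e^x)\rho(x)\,dx .$$

Since $F\ge0$ is arbitrary and the bracket is continuous, the bracket lies between $0$ and $\rho(x)$ for every $x$. Dividing by $\rho(x)$ concludes. □

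## B Proof of Proposition 2

**Proof:** The case $M=0$ is trivial, so let $M\ge1$. Theorem 1 and (9) depend only on the pair $(s,b)$. Each has the form

$$R(V)\preceq\mathcal E_M\preceq R(V'),$$

with $V,V'$ among the variables $\theta_m$ and $\zeta_k$. The stochastic order is preserved by convergence in law, so it suffices to approximate by finite unpenalized problems. With $a_j$ the columns of $G$, formula (4) reads

$$\mathcal E_M=\|b\|^2-\xi^\top Q^{-1}\xi,\qquad\xi=\sum_j\sqrt{s_j}\,b_ja_j,\qquad Q=\sum_js_ja_ja_j^\top .$$

In case 1, keep the first $n$ coordinates of $s$ and $b$. Almost surely $\sum_js_j\|a_j\|^2<\infty$. So $Q$ converges to an invertible matrix, $\xi$ converges by the Cauchy–Schwarz inequality, and $\mathcal E_M$ converges to the error of the infinite problem. The functions $R$ converge uniformly.

In case 2, append $n$ eigenvalues equal to $\mu/n$, with zero target coordinates. This changes neither $R$ nor $\xi$. By the law of large numbers, the new Gram matrix tends to $Q+\mu I$. So $\mathcal E_M$ tends to $\|b\|^2-\xi^\top(Q+\mu I)^{-1}\xi$, which is the penalized minimum.

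In both cases the unnormalized density of $\theta_m$ is integrable for large $n$ and decreases to the stated positive limit. In case 2 this uses $(1+\mu t/n)^{-n/2}\downarrow e^{-\mu t/2}$. Hence $\theta_m$ converges in law.

For each $t$, the sum $S$ also converges in law to the stated limit, by summability in case 1 and by the Poisson limit of binomials in case 2. Hence $\zeta_k$ converges in law. Theorem 1 and (9) therefore pass to the limit for every $M\ge1$, and (9) yields the coupling as before. □

## C Proof of Proposition 3

**Proof:** Take $n=M+1$ eigenvalues equal to 1 and one further eigenvalue $s$, and let $f^+$ be the eigenfunction of the latter. For every $t$, the matrix $H$ has eigenvalues $-1/t,1,\dots,1$. By (5) and Hotelling's law, $\tau_M$ is distributed as $\chi_M^2/\chi_2^2$, whatever $s$ is. Thus

$$\mathbb P(\tau_M>t)\asymp t^{-1}\ \ (t\to\infty),\qquad\mathbb P(\tau_M<t)\asymp t^{M/2}\ \ (t\to0).$$

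For $0<m<n$, let $\vartheta_m$ have density proportional to $t^{m/2-1}(1+t)^{-n/2}$.

Let $M-1<m\le M$. As $s\to0$, $\theta_m$ converges in law to $\vartheta_m$, by monotone convergence. The upper tail of $\vartheta_m$ has order $t^{-(n-m)/2}$, and $(n-m)/2<1$. So $\vartheta_m\preceq\tau_M$ is false, and $\theta_m\preceq\tau_M$ fails for small $s$.

Let $M<m<M+1$. As $s\to\infty$, we have $(1/s+t)^{-1/2}\uparrow t^{-1/2}$, so $\theta_m$ converges in law to $\vartheta_{m-1}$. Its lower tail has order $t^{(m-1)/2}$, and $m-1<M$. So $\tau_M\preceq\vartheta_{m-1}$ is false, and $\tau_M\preceq\theta_m$ fails for large $s$.

The remaining values of $m$ are excluded because $\theta_m$ increases stochastically with $m$. □
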